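# Continuous Adaptation in Cheap Policy Models of Embodied Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

I ask how large a policy model must be in order to follow changes of the body and of the desired behaviour exactly, by continuous changes of its parameters. The setting is a finite sensorimotor loop with actuator state set $\mathscr A$, at least $d$ world states, and bodies of constant dimension at most $d$, where $2\le d<|\mathscr A|$. Among smooth models that parametrise each controller state separately, following all small changes takes exactly $\min\{2d-2,|\mathscr A|-1\}$ parameters per state. Tracking all continuous trajectories of strictly positive policies, through prescribed parameter values, takes exactly $\min\{2d,|\mathscr A|-1\}$. Polynomial exponential families attain both numbers. For binary actuators, the exact interaction orders are $\lceil\log_2 d\rceil$ and $\lceil\log_2(d+1)\rceil$. In these bodies, such models create no new local optimum for any objective that depends only on behaviour.

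**Keywords:** sensorimotor loop, embodiment, cheap design, exponential family, open map, path lifting

## 1 Introduction

Bodies grow and environments drift, while a brain adjusts its couplings gradually. A controller that possesses a suitable parameter for every situation is therefore of limited use if the parameters for neighbouring situations lie far apart. One would expect small controllers to be particularly exposed to this problem.

Ay [3] assigns to each body a dimension $d_\alpha$ and constructs policy models that approximate every behaviour of every body with $d_\alpha\le d$. Two of them are exponential families. One is generated by the first $2d$ powers of an arbitrary injective function of the actuator state. The other admits interactions of order $\lceil\log_2(d+1)\rceil$ among binary actuators and rests on a theorem of Kahle [7]. Related models are studied in [13]. These results concern one body and one behaviour at a time, although the motivation in [3] is a body that moves along a trajectory. This leaves a question: *can a cheap brain follow its body without jumps?*

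In this article, I show that both models can. In a finite sensorimotor loop, they reproduce every continuous trajectory of strictly positive policies along every continuous trajectory of bodies of constant dimension at most $d$. Moreover, the two constants of [3] are the exact thresholds for this property, provided that there are at least $d$ world states and more than $2d$ actuator states. I also determine the thresholds for following small changes. The lower bounds on the number of parameters hold for all smooth models that treat the controller states separately.

Several lines of work are close to this question. Openness of a parametrisation is known to be the property that transfers local optima [15, 8], and lifted paths are used to exclude spurious valleys in wide networks [17]. Log-linear policies can have many local optima [2], and the convergence guarantees in [4, 11] require the features to fit the task. Critical points of the expectation of a single function on binary exponential families are studied in [10]. Here the features are fixed in advance, and $d-1$ arbitrary expectations have to be controlled simultaneously. The implicit function theorem does not suffice for this. At every point of a model of less than full dimension, some nonconstant function has a critical expectation.

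Section 2 defines the two notions of adaptation. Section 3 reduces them to a property of a single function, called flexibility. Section 4 derives the thresholds and their consequences for learning. The longer proofs are in the Appendix.

## 2 A Formal Model of Adaptation

### 2.1 Bodies, Behaviours and Policy Models

Let $\mathscr W$, $\mathscr C$ and $\mathscr A$ be the finite sets of world, controller and actuator states. A *body* is a Markov kernel $\alpha(w,a;w')$, and a *policy* is a Markov kernel $\pi(c;a)$. Together they define

$$\mathbb P_\alpha^\pi(w,c;w')=\sum_a\alpha(w,a;w')\,\pi(c;a).$$

For given sensor and controller dynamics, this kernel determines the world process and is its first step [3]. We therefore call it the *behaviour*. Following [3], we put

$$V_\alpha=\operatorname{span}\{\alpha(w,\cdot\,;w'):w,w'\in\mathscr W\}\subseteq\mathbb R^{\mathscr A},\qquad d_\alpha=\dim V_\alpha,$$

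and write $\Sigma_d$ for the set of bodies with $d_\alpha\le d$. The space $V_\alpha$ contains the constants.

Throughout, $2\le d<|\mathscr A|$ and $|\mathscr W|\ge d$. The last assumption is needed only for the negative results. It ensures that every space $\operatorname{span}\{1,g_1,\dots,g_k\}$ with $k<d$ is some $V_\alpha$. Indeed, choose distinct $w_0,\dots,w_k$, put $g_0=-\sum_{i\ge1}g_i$, and add $\varepsilon g_i(a)$ to the entries $\alpha(w,a;w_i)$ of the uniform kernel.

We write $p(g)$ for the expectation of $g$ under a distribution $p$. Two distributions $p,p'$ have the same effect in the body $\alpha$ if and only if $p'$ annihilates

$$W(\alpha,p)=\{g\in V_\alpha:p(g)=0\}.$$

This space has dimension $d_\alpha-1$ and is spanned by the functions $\alpha(w,\cdot\,;w')-p(\alpha(w,\cdot\,;w'))$. So, as long as $d_\alpha$ is fixed, it depends continuously on the body and the behaviour.

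A *smooth policy model with $D$ parameters per controller state* is a $C^\infty$ map $\theta\mapsto p_\theta$ from a nonempty open set $\Theta\subseteq\mathbb R^D$ to the strictly positive distributions on $\mathscr A$. Each controller state has its own parameter, so that $\boldsymbol\theta\in\Theta^{\mathscr C}$ defines the policy $\pi_{\boldsymbol\theta}(c;\cdot)=p_{\boldsymbol\theta(c)}$. The model is *exponential* if $\Theta=\mathbb R^D$ and

$$p_\theta(a)=\frac{e^{q_\theta(a)}}{\sum_{a'}e^{q_\theta(a')}},\qquad q_\theta=\sum_{i=1}^D\theta_iT_i,$$

for fixed features $T_i\in\mathbb R^{\mathscr A}$.

### 2.2 From Approximation to Adaptation

The first requirement is that small changes can be answered by small changes.

**Definition 1.** A model is *locally adaptive for $\Sigma_d$* if for all $\alpha\in\Sigma_d$, all $\boldsymbol\theta$ and all $\varepsilon>0$ there is $\delta>0$ with the following property. Whenever a body $\alpha'$ and a policy $\pi'$ satisfy

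$$d_{\alpha'}=d_\alpha,\qquad|\alpha'-\alpha|<\delta,\qquad|\mathbb P_{\alpha'}^{\pi'}-\mathbb P_\alpha^{\pi_{\boldsymbol\theta}}|<\delta,$$

there is $\boldsymbol\theta'$ with $|\boldsymbol\theta'-\boldsymbol\theta|<\varepsilon$ and $\mathbb P_{\alpha'}^{\pi_{\boldsymbol\theta'}}=\mathbb P_{\alpha'}^{\pi'}$.

The second requirement concerns whole trajectories.

**Definition 2.** A model *tracks $\Sigma_d$* if the following holds for every continuous path $(\alpha_t,\pi_t)$, $t\in[0,1]$, with $d_{\alpha_t}$ constant and at most $d$, and with $\pi_t$ strictly positive. Every continuous solution $t\mapsto\boldsymbol\theta_t$ of

$$\mathbb P_{\alpha_t}^{\pi_{\boldsymbol\theta_t}}=\mathbb P_{\alpha_t}^{\pi_t}$$

on a closed, possibly empty, set of times extends to a continuous solution on $[0,1]$.

In particular, the agent may start at any parameter that produces the initial behaviour, and it may follow a periodic trajectory periodically.

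The dimension has to be constant. Suppose that $V_{\alpha_0}$ consists of the constants and $V_{\alpha_t}=\operatorname{span}\{1,g\}$ for $t>0$. Then every parameter is a solution at $t=0$, but only those with the right expectation of $g$ can be continued. Not even the model of all strictly positive policies can follow such a change.

## 3 Flexibility of Exponential Models

We now fix an exponential model. For $g\in\mathbb R^{\mathscr A}$, put $\langle g\rangle=\sum_ag(a)$ and $\|g\|=\sum_a|g(a)|$, and define

$$\Omega_g(R)=\{\theta:|\theta|<R,\ \langle ge^{q_\theta}\rangle>0\}.$$

Let $\mathbb B^j$ denote the closed unit ball of $\mathbb R^j$ and $\mathbb S^{j-1}$ its boundary. The next definition says that an expectation can be made positive by a small move, coherently over families of dimension less than $K$.

**Definition 3.** The model is *$K$-flexible* if for every $R>0$ there is $\rho=\rho(R)\in(0,R]$ such that, for all $g$ with $\|g\|=1$:

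1. if $|\langle g\rangle|\le\rho$, then $\Omega_g(R)\ne\emptyset$;
2. for $1\le j<K$, every continuous map $\mathbb S^{j-1}\to\Omega_g(\rho)$ extends to a continuous map $\mathbb B^j\to\Omega_g(R)$.

Although this involves one function at a time, it controls systems of equations. For a subspace $W\subseteq\mathbb R^{\mathscr A}$, let

$$Z(W)=\{\theta:p_\theta(g)=0\text{ for all }g\in W\}.$$

**Proposition 4.** *Let the model be $K$-flexible, and let $k=\dim W$. In (a) and (b), $\rho$ is independent of $W$ and $\xi$.*

*(a) Let $k\le K$. For every $R>0$ there is $\rho>0$ such that, if $|\langle ge^{q_\xi}\rangle|\le\rho\|ge^{q_\xi}\|$ for all $g\in W$, then $Z(W)$ has a point at distance less than $R$ from $\xi$.*

*(b) Let $k<K$. For every $R>0$ there is $\rho>0$ such that any $\xi,\xi'\in Z(W)$ with $|\xi-\xi'|<\rho$ are joined by a path in $Z(W)$ that stays within distance $R$ of $\xi$.*

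*(c) Let $k<K$. If a strictly positive distribution annihilates $W$, then $Z(W)$ is nonempty and path-connected.*

The proof is in the Appendix. Part (a) implies *lower semicontinuity*: if $\xi\in Z(W)$ and $W'\to W$ with $\dim W'=\dim W\le K$, then the distance from $\xi$ to $Z(W')$ tends to zero. Applied to $W(\alpha,\pi(c;\cdot))$ for each $c$, this is local adaptivity when $d-1\le K$.

For trajectories, we use the one-dimensional case of Michael's selection theorem [12, Theorem 1.2]. It concerns a lower semicontinuous family of nonempty, closed, path-connected sets $Z_t\subseteq\mathbb R^D$, $t\in[0,1]$. Suppose that for each $R>0$ there is $\rho>0$ such that, for all $t$, points of $Z_t$ at distance less than $\rho$ are joined in $Z_t$ by a path of diameter less than $R$. Then every continuous selection $\theta_t\in Z_t$ on a closed set of times extends to $[0,1]$.

When $d-1<K$, Proposition 4 verifies these hypotheses for $Z_t=Z(W(\alpha_t,\pi_t(c;\cdot)))$. We obtain the following.

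**Proposition 5.** *A $K$-flexible model is locally adaptive for $\Sigma_d$ if $d\le K+1$, and it tracks $\Sigma_d$ if $d\le K$.*

## 4 Cheap Continuous Adaptation

### 4.1 The Minimal Number of Parameters

Let $f:\mathscr A\to\mathbb R$ be injective. The *polynomial model of degree $D$* has the features $T_i=f^i$, $1\le i\le D$.

For $D=2$, the function $\langle ge^{q_\theta}\rangle$ solves the heat equation $\partial_2u=\partial_1^2u$, which suggests a maximum principle. In general, the product of two polynomials of degree at most $D/2$ is again a combination of the features and the constants. This forces the Hessian of an expectation, at a critical point, to vanish on a subspace of dimension $\lfloor D/2\rfloor$. The Appendix turns this observation into the following statement.

**Proposition 6.** *The polynomial model of degree $D\ge2K$ is $K$-flexible.*

No other smooth model does better.

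**Theorem 7.** *The polynomial model of degree $D$ is locally adaptive for $\Sigma_d$ if and only if*
$$D\ge\min\{2d-2,\ |\mathscr A|-1\},$$
*and it tracks $\Sigma_d$ if and only if*
$$D\ge\min\{2d,\ |\mathscr A|-1\}.$$
*No smooth policy model with fewer parameters per controller state has the respective property.*

*Proof.* Degrees $D\ge2d-2$ and $D\ge2d$ are sufficient by Propositions 5 and 6. Degrees $D\ge|\mathscr A|-1$ all parametrise the same family, through a linear projection onto the parameters of degree $|\mathscr A|-1$. Both properties pass from a large degree to all of these.

Now consider any smooth model with $D<|\mathscr A|-1$. On some open set of parameters, it is a submersion onto a manifold of dimension $m\le D$. Locally, this manifold is a graph over $m$ affine coordinates $x_1,\dots,x_m$ of the simplex. There is a further affine coordinate $y$, which equals $h(x)$ on the manifold for a smooth function $h$. We identify affine coordinates with the functions on $\mathscr A$ whose expectations they are.

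Shrink the open set so that the Hessian $h''$ has constant rank, and fix a parameter $\theta_0$ in it. After an affine change of coordinates, which may reverse the sign of $y$, we can assume that:

- $\theta_0$ corresponds to $x=0$, and $h(0)=0$, $\nabla h(0)=0$;
- $h''(0)$ is diagonal, with negative entries exactly in the first $\nu$ places, where $\nu\le m/2$.

We claim that, near $0$,

$$x_1=\dots=x_\nu=0\quad\Longrightarrow\quad h(x)\ge0.\tag{1}$$

The argument is classical (compare [6]). By the constant rank theorem, $\Lambda=\{\nabla h=0\}$ is locally a manifold with tangent spaces $\ker h''(x)=(\operatorname{im}h''(x))^\perp$. For $x\in\Lambda$, the space $\operatorname{im}h''(x)$ is the tangent space at $0$ of the local image manifold of $\nabla h$, so it does not depend on $x$. Hence $\Lambda$ is an open piece of $\ker h''(0)$, on which $h$ and $\nabla h$ vanish. Near $0$, the function $h$ is convex in the directions of the positive entries. This proves (1).

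If $\nu\le d-2$, take a body with $V_\alpha=\operatorname{span}\{1,y,x_1,\dots,x_\nu\}$. The values $y=-s$, $x_1=\dots=x_\nu=0$ are attained by positive distributions for all small $s>0$. By (1), they are not attained near $\theta_0$. Thus local adaptivity requires $D\ge2\nu\ge2d-2$.

If $\nu=0$, the same example excludes tracking. If $1\le\nu\le d-1$, take $V_\alpha=\operatorname{span}\{1,y,x_1,\dots,x_{\nu-1}\}$. Fix a small $s>0$ and prescribe parameters $\theta_{1/i}\to\theta_0$, $i\ge1$, with $x_\nu=(-1)^is/i$ and all other $x_j$ zero. Let the target interpolate the distributions $p_{\theta_{1/i}}$ linearly in time. For $t>0$, it satisfies $y<0$ and $x_1=\dots=x_{\nu-1}=0$. By (1), a continuous solution has $x_\nu\ne0$ for all small $t>0$, which contradicts the alternating signs. Thus tracking requires $D\ge2\nu\ge2d$. $\square$

### 4.2 The Minimal Order of Interaction

Let $\mathscr A=\{-1,+1\}^n$ and $\chi_M(a)=\prod_{i\in M}a_i$. For $1\le r\le n$, the *$r$-interaction model* has the features $\chi_M$ with $1\le|M|\le r$. It allows any $r$ actuators to be reweighted arbitrarily, which provides $2^r-1$ degrees of freedom. The Appendix shows that a finite sequence of such reweightings makes all of them effective.

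**Proposition 8.** *The $r$-interaction model is $(2^r-1)$-flexible.*

For the converse, we return to the sparse distributions. In [3], containing them in the closure is a sufficient condition for approximation. It turns out to be a necessary condition for tracking.

**Proposition 9.** *If a smooth policy model tracks $\Sigma_d$, then the closure of $\{p_\theta\}$ contains every distribution with at most $d$ support points.*

*Proof.* The space $\operatorname{span}\{1,1_b\}$ shows that the closure contains each point mass $\delta_b$. Suppose that it contains $p$, with support $S$ of size less than $d$, and let $b\notin S$. By induction, it suffices to show that it contains the segment from $p$ to $\delta_b$.

For large $L$, let $V_\alpha$ be spanned by $1$ and the functions

$$g_a=1_a-p(a)1_S\quad(a\in S),\qquad g=1_b-L\,1_{\mathscr A\setminus(S\cup\{b\})}.$$

The $g_a$ sum to zero, so $d_\alpha\le|S|+1\le d$. Track the straight path from some $p_\theta$ near $p$ to a positive distribution near $\delta_b$, starting at $\theta$. If the endpoints are close enough, the tracking path $p^t$ satisfies

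$$|p^t(g_a)|\le1/L,\qquad p^t(g)\ge-1,\qquad p^0(b)\le1/L,\qquad p^1(b)\ge p^1(g)\ge1-1/L.$$

The second inequality leaves mass at most $2/L$ outside $S\cup\{b\}$. The first makes $p^t$ almost proportional to $p$ on $S$. By continuity, $p^t(b)$ takes all values in $[1/L,1-1/L]$. Letting $L\to\infty$ gives the segment. $\square$

**Theorem 10.** *The $r$-interaction model is locally adaptive for $\Sigma_d$ if and only if $r\ge\lceil\log_2d\rceil$. It tracks $\Sigma_d$ if and only if $r\ge\lceil\log_2(d+1)\rceil$.*

*Proof.* Sufficiency follows from Propositions 5 and 8. For necessity we may assume $r<n$, because $d<2^n$. Split an $(r+1)$-dimensional subcube by parity into sets $Q_+$ and $Q_-$ of size $2^r$. Every feature has the same sum on both, which gives the familiar relation [7]

$$\prod_{a\in Q_+}p_\theta(a)=\prod_{a\in Q_-}p_\theta(a).\tag{2}$$

The uniform distribution on $Q_-$ violates (2). By Proposition 9, tracking therefore requires $2^r>d$.

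If $2^r<d$, let $V_\alpha$ be spanned by $1$, by $1_{Q_+}-1_{Q_-}$, and by the differences $1_a-1_b$ with $a,b\in Q_-$. Its dimension is at most $2^r+1\le d$. Whenever $p_\theta$ is constant on $Q_-$, relation (2) and the inequality of arithmetic and geometric means give $p_\theta(Q_+)\ge p_\theta(Q_-)$. So the behaviour of $2^{-n}(1-s1_{Q_+}+s1_{Q_-})$ is not attained for any small $s>0$, and local adaptivity fails at $\theta=0$. $\square$

### 4.3 Consequences for Learning

Fix a body in $\Sigma_d$ and a real function $F$ of the behaviour, such as an expected reward. Definitions 1 and 2 immediately give the following.

**Corollary 11.** *In the polynomial model of degree at least $2d-2$, and in the interaction model of order at least $\lceil\log_2d\rceil$, a parameter is a local maximiser of $F$ if and only if its policy is a local maximiser among all policies.*

*For degree at least $2d$, or order at least $\lceil\log_2(d+1)\rceil$, every continuous path of strictly positive policies that starts at $\pi_{\boldsymbol\theta}$ is matched by a continuous parameter path that starts at $\boldsymbol\theta$ and has the same values of $F$.*

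The unrestricted problem may have local optima of its own [14]. The point is that these models add none. Below the thresholds for local adaptivity, the failures found above occur in a fixed body. The distance from the set of behaviours attained on a small closed ball of parameters is then a continuous objective with a new local maximum.

Embodied universal approximation alone does not imply these results.

**Proposition 12.** *Consider an exponential model with $D\ge1$ in which the functions $1$, $T_i$ and $T_iT_j$ ($i\le j$) are linearly independent. Then every parameter is a strict local maximiser of the expectation of some function. The model neither is locally adaptive for $\Sigma_2$ nor tracks it.*

*Proof.* Given $\theta$, choose $g$ with $p_\theta(g)=p_\theta(gT_i)=0$ and $p_\theta(gT_iT_j)=-\delta_{ij}$. The expectation of $g$ has zero gradient and negative definite Hessian at $\theta$. In a body with $V_\alpha=\operatorname{span}\{1,g\}$, it cannot be increased by a small move. $\square$

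The hypothesis is generic once $|\mathscr A|\ge\binom{D+2}{2}$. In that range, it holds for arbitrarily small perturbations of $f,\dots,f^{2d}$. Such perturbations preserve the face lattice of the cyclic polytope spanned by the features. They therefore keep all distributions with at most $d$ support points in the closure, and remain embodied universal approximators. Adaptation thus depends on the multiplicative relations among the powers of $f$, and not only on the boundary of the model.

## 5 Conclusions

Cheap design is compatible with continuous adaptation. A model that is chosen without knowledge of the body, and whose number of parameters does not grow with the number of actuator states, can follow every trajectory admitted in Definition 2. The degree $2d$ and the order $\lceil\log_2(d+1)\rceil$ entered [3] as sufficient bounds for approximation. Theorems 7 and 10 identify them as the exact price of tracking, in the first case when $|\mathscr A|>2d$.

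The results assert the existence of parameter paths. They give no bound on their length and no guarantee that a gradient method finds them. The lower bounds do not cover models that share parameters between controller states. I also leave open the corresponding thresholds for the restricted Boltzmann machines of [3, 13].

## 6 Appendix

We begin with a selection lemma of a known type (compare [16]), and include its proof for completeness.

**Lemma 13.** *Let $X$ be a compact polyhedron of dimension at most $m$. Let $O_0\subseteq\dots\subseteq O_m$ be open subsets of $X\times\mathbb R^D$, with slices $O_j(t)$. Suppose that every $O_0(t)$ is nonempty and that, for $1\le j\le m$, every continuous map $\mathbb S^{j-1}\to O_{j-1}(t)$ extends to a continuous map $\mathbb B^j\to O_j(t)$. Then there is a continuous map $x:X\to\mathbb R^D$ with $x(t)\in O_m(t)$ for all $t$.*

*Proof.* For $j=0,\dots,m$, we construct a triangulation and a map $x$ on its $j$-skeleton such that

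$$x(\tau^{(j)})\subseteq O_j(t)\quad\text{for every closed simplex }\tau\text{ and every }t\in\tau.\tag{3}$$

Here $\tau^{(j)}$ is the $j$-skeleton of $\tau$. For $j=m$, this proves the lemma. The *star* of a simplex is the union of the closed simplices containing it.

A point of $O_0(t)$ lies in $O_0(t')$ for all nearby $t'$. By compactness, a fine triangulation allows us to choose for each vertex a point that works on its whole star. This settles $j=0$.

Assume (3) for $j-1$, and let $\sigma$ be a $j$-simplex. For each $t$ in its star, $x|_{\partial\sigma}$ extends to a map $\sigma\to O_j(t)$, and this extension also works for nearby $t'$. By compactness, every sufficiently small subset of the star admits a single extension that works on all of it.

Take a subdivision whose stars are this small for every $\sigma$. Send each new vertex to a vertex of the smallest old simplex containing it. This defines a simplicial map $s$ with $s(\tau')\subseteq\tau$ whenever $\tau'\subseteq\tau$. If a new $j$-simplex $\sigma'$ is mapped onto an old $j$-simplex $\sigma$, then the star of $\sigma'$ lies in that of $\sigma$. On $\sigma'$, use $s$ followed by an extension that works on the star of $\sigma'$. On the rest of the new $j$-skeleton, use $x\circ s$. These maps agree on overlaps and satisfy (3). $\square$

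*Proof.* **(Proposition 4)** The case $k=0$ is trivial. Since $Z(e^{q_\xi}W)=Z(W)-\xi$, we may assume $\xi=0$ in (a) and (b). Choose a basis $g_1,\dots,g_k$ of $W$ and put

$$\Phi(\theta)=(p_\theta(g_i))_{i\le k},\qquad g_\ell=\sum_i\ell_ig_i\quad(\ell\in\mathbb S^{k-1}).$$

**(a)** Put $R_{k-1}=R$, $R_{j-1}=\rho(R_j)$ and $\rho=\rho(R_0)$. Lemma 13 applies to $O_j(\ell)=\Omega_{g_\ell}(R_j)$. It gives a continuous map $x$ on $\mathbb S^{k-1}$ with $|x(\ell)|<R$ and $\ell\cdot\Phi(x(\ell))>0$. Extend $x$ to $\mathbb B^k$ by $x(\lambda\ell)=\lambda x(\ell)$. The vector field $\Phi\circ x$ points outwards on the boundary, so it has a zero by Brouwer's theorem.

**(b)** Put $R_k=R/2$, $R_{j-1}=\rho(R_j)$ and $\rho=R_0$. Fix $\varepsilon>0$. Choose open balls $C_0$ around $\xi$ and $C_1$ around $\xi'$, contained in $\{|\theta|<R_0,\ |\Phi|<\varepsilon\}$. On $\mathbb S^{k-1}\times[0,1]$, define

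$$O_j(\ell,s)=\Omega_{g_\ell+\varepsilon}(R_j)\quad(0<s<1),\qquad O_j(\ell,0)=C_0,\qquad O_j(\ell,1)=C_1.$$

Both balls lie in every $\Omega_{g_\ell+\varepsilon}(R_0)$. Hence the $O_j$ are open and have nonempty slices. As $k<K$, Lemma 13 provides a selection $x(\ell,s)$. Extend it to $\mathbb B^k\times[0,1]$ by

$$x(\lambda\ell,s)=\lambda x(\ell,s)+(1-\lambda)\big((1-s)\xi+s\xi'\big).$$

Then $G(w,s)=\Phi(x(w,s))+\varepsilon w$ satisfies $w\cdot G(w,s)>0$ for $|w|=1$.

Browder's theorem [5] states that, for a continuous map $H:\mathbb B^k\times[0,1]\to\mathbb B^k$, the set $\{(w,s):H(w,s)=w\}$ has a connected subset meeting both $s=0$ and $s=1$. Let $H(w,s)$ be the point of $\mathbb B^k$ nearest to $w-G(w,s)$. By the boundary inequality, its fixed points are zeros of $G$. Their image under $x$ therefore connects $C_0$ to $C_1$ within the compact set

$$Y_\varepsilon=\{|\theta|\le R/2,\ |\Phi|\le\varepsilon\}.$$

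So $\xi$ and $\xi'$ lie in one component of $Y_\varepsilon$. As $\varepsilon$ decreases, these components form a nested family of compact connected sets. Their intersection is connected and lies in $Z(W)\cap\{|\theta|<R\}$. This is a real analytic set, hence locally path-connected [9], and (b) follows.

**(c)** For $v\in\mathbb R^{\mathscr A}$, put $Z_v=Z(e^vW)$. Let

$$E=\{v:\langle ge^v\rangle=0\text{ for all }g\in W\}.$$

This is the coordinatewise logarithm of a nonempty convex set, so it is connected. We have $\theta\in Z_v$ if and only if $v+q_\theta\in E$.

By (b), there is $\gamma>0$ such that points of any $Z_v$ at distance less than $3\gamma$ lie in the same path component. For $\theta\in Z_v$, $g\in W$ and $g'=ge^{v'+q_\theta}$, we have

$$|\langle g'\rangle|=|\langle g'(1-e^{v-v'})\rangle|\le(e^{\|v-v'\|_\infty}-1)\|g'\|.$$

By (a), there is thus $\kappa>0$ such that, if $\|v-v'\|_\infty<\kappa$, every point of $Z_v$ has distance less than $\gamma$ from $Z_{v'}$. Since some $Z_v$ is nonempty, all of them are.

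For such $v,v'$, assign to $\theta\in Z_v$ the path component of any $\theta'\in Z_{v'}$ with $|\theta-\theta'|<\gamma$. By the choice of $\gamma$, the result is independent of $\theta'$ and locally constant in $\theta$. It therefore defines a map $\tau_{v'v}$ between the sets of path components. For the same reason, $\tau_{vv}$ is the identity, and $\tau_{v''v'}\tau_{v'v}=\tau_{v''v}$ whenever all three maps are defined.

These bijections make the path components of the sets $Z_v$ into a covering space of $\mathbb R^{\mathscr A}$. The covering space is a continuous image of

$$\{(v,\theta):v+q_\theta\in E\}\cong E\times\mathbb R^D,$$

so it is connected. Its base is simply connected, so it has one sheet. In particular, $Z_0=Z(W)$ is path-connected. $\square$

*Proof.* **(Proposition 6)** The use of an index bound follows the idea of Andreotti and Frankel [1]. We may assume $|\mathscr A|>D$. Indeed, adding points with new values of $f$, at which $g=0$, changes nothing in Definition 3. Write $\phi_g(\theta)=p_\theta(g)$, so that

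$$\partial_i\phi_g=p_\theta\big((g-\phi_g)f^i\big).$$

*Step 1: for nonconstant $g$, the critical points of $\phi_g$ are isolated.* Otherwise, the curve selection lemma for real analytic sets [9] gives a nonconstant analytic curve $\theta(s)$ of critical points. Along it, $\phi_g$ has a constant value $c$. Consider the analytic functions

$$m_j(s)=\big\langle(g-c)f^je^{q_{\theta(s)}}\big\rangle,\qquad j\ge0.$$

They vanish identically for $j\le D$. They cannot all vanish, because $f$ is injective and $g\ne c$. Let $J>D$ be minimal with $m_J\not\equiv0$, and let $l$ be maximal with $\theta_l'\not\equiv0$. Then

$$0=m_{J-l}'=\sum_{i\le l}\theta_i'\,m_{J-l+i}=\theta_l'\,m_J,$$

which is impossible for nonzero analytic functions.

*Step 2: at a nondegenerate critical point, the Hessian has at least $K$ positive eigenvalues.* Its entries are $p_\theta((g-\phi_g)f^{i+j})$. They vanish for $i,j\le K$, since then $i+j\le D$. A negative definite subspace meets this $K$-dimensional isotropic subspace trivially, and so has dimension at most $D-K$.

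*Step 3: there are $g'$ arbitrarily close to $g$ for which all critical points of $\phi_{g'}$ are nondegenerate.* The expectations of $f,\dots,f^D$ are local coordinates, because their Jacobian is a positive definite covariance matrix. Replacing $g$ by $g+\sum_iv_if^i$ adds a linear function in these coordinates. By Sard's theorem, almost every $v$ works.

*Step 4: choice of $\rho$.* The set $\mathcal G=\{g:\|g\|=1,\ |\langle g\rangle|\le1/2\}$ is compact and contains no constant. By Step 1, each $g\in\mathcal G$ has a shell

$$\{b\le|\theta|\le b+\kappa\},\qquad R/2<b<b+\kappa<R,$$

on which $|\nabla\phi_g|>\kappa$. This condition is open in $g$. So one $\kappa>0$ serves all of $\mathcal G$, with $b$ depending on $g$.

Put $\delta=\min\{\kappa^2/8,\ 1/(2|\mathscr A|)\}$. Choose $\rho\le\min\{\delta,R/2\}$ such that $|\phi_g(\theta)-\phi_g(0)|\le\delta$ whenever $\|g\|=1$ and $|\theta|<\rho$. Note that $\phi_g(0)=\langle g\rangle/|\mathscr A|$.

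If $|\phi_g(0)|>\delta$, then condition 1 of Definition 3 is vacuous. So is condition 2, unless $\Omega_g(\rho)$ is the whole ball, in which case it is trivial. We may therefore assume that $g\in\mathcal G$ and that $|\phi_g|\le\kappa^2/4$ on $\{|\theta|<\rho\}$.

*Step 5: the deformation.* Let $x:\mathbb B^j\to\{|\theta|<\rho\}$ be continuous, where $0\le j<K$, with $\phi_g\circ x>0$ on the boundary. For $j=0$, the boundary is empty. It suffices to deform $x$ into $\Omega_g(R)$ while keeping the boundary in $\Omega_g(R)$.

Choose $0<\eta<\kappa^2/8$ with $\phi_g\circ x>3\eta$ on the boundary. By Step 3, there is $u=\phi_{g'}$ with only nondegenerate critical points, with $|u-\phi_g|<\eta$, and with $|\nabla u|>\kappa$ on the shell. Consider the flow of $\nabla u$, multiplied by a smooth nonnegative cutoff that equals $1$ near $\{|\theta|\le b+\kappa\}$ and is supported in $\{|\theta|<R\}$.

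A trajectory starting in $\{|\theta|<\rho\}$ either crosses the shell, or converges to one of the finitely many critical points that it encloses. By Step 2, their stable manifolds have dimension at most $D-K$. Since $j+D-K<D$, a smooth approximation of $x$ followed by a generic small translation avoids all of them. A sufficiently small such change preserves the assumptions on $x$.

Now every trajectory starting on the image of $x$ crosses the shell, and $u$ gains at least $\kappa^2$ on the way. It thus reaches

$$u>\tfrac34\kappa^2-\eta>\eta.$$

Because $u$ is nondecreasing along the flow and $\mathbb B^j$ is compact, this holds at one common time. At that time, $\phi_g>0$ on the whole image. On the boundary, $u>2\eta$ and hence $\phi_g>0$ throughout. $\square$

*Proof.* **(Proposition 8)** Put $K=2^r-1$, $\hat g(M)=\langle g\chi_M\rangle$ and $\mathcal T=\operatorname{span}\{\chi_M:|M|\le r\}$. The main part of the proof is the following claim.

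*Claim. For each $\varepsilon\in(0,\ln2]$ there is $\delta>0$ with this property. Let $g_z$, $z\in\mathbb B^j$, $0\le j<K$, be a continuous family with $1/2\le\|g_z\|\le2$, and let $\eta>0$. Then there is a continuous family $q_{z,s}\in\mathcal T$, $s\in[0,1]$, with $q_{z,0}=0$, $\|q_{z,s}\|_\infty\le\varepsilon$, and*

$$\langle g_ze^{q_{z,s}}\rangle\ge\langle g_z\rangle-\eta,\qquad\langle g_ze^{q_{z,1}}\rangle\ge\langle g_z\rangle+\delta-\eta.$$

Order the subsets of $\{1,\dots,n\}$ by the additive weight

$$\omega(M)=\sum_{i\in M}(2^{n+1}+2^i).$$

This is a total order that refines cardinality. Let $m_{<N}(g)$ and $m_{\le N}(g)$ be the maxima of $|\hat g(M)|$ over $M<N$ and $M\le N$, respectively. By Fourier inversion, $m_{\le N}(g_z)\ge2^{-n-1}$ for the full set $N$.

We treat the sets $N$ with $|N|>r$ in decreasing order. Each step turns a lower bound $m_{\le N}(g_z)\ge\delta_1>0$ into a lower bound $m_{<N}(g_z)\ge\delta_2>0$, where $\delta_2$ does not depend on the family or on $\eta$. The step multiplies $g_z$ by the exponential of an element of $\mathcal T$ of supremum norm at most $2^{-n}\varepsilon$, and lowers $\langle g_z\rangle$ by at most $2^{-n}\eta$. In particular, $\|g_z\|\le4$ throughout.

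*One step.* Choose $S\subset N$ with $|S|=r$. Identify $\mathbb R^K$ with the space of functions $h=\sum_{\emptyset\ne I\subseteq S}h_I\chi_I$. For small $h$, we have $\ln(1+h)\in\mathcal T$. The vector $v(g)=(\hat g(N\setminus J))_{\emptyset\ne J\subseteq S}$ satisfies

$$v(g(1+h))=v(g)+A(g)h,\qquad A(g)_{JI}=\hat g\big((N\setminus J)\,\triangle\,I\big).$$

The diagonal entries of $A(g)$ equal $\hat g(N)$. If $I<J$, then

$$\omega\big((N\setminus J)\,\triangle\,I\big)\le\omega(N)-\omega(J)+\omega(I)<\omega(N).$$

So $A(g)$ is triangular and invertible when $m_{<N}(g)=0$ and $\hat g(N)\ne0$. By compactness, there is $\kappa>0$ such that

$$\|g\|\le4,\quad m_{\le N}(g)\ge\delta_1,\quad m_{<N}(g)\le\kappa\quad\Longrightarrow\quad|A(g)h|_\infty\ge\kappa|h|\ \text{ for all }h.$$

Choose $\tau>0$ such that $|h|\le3\tau$ implies $\|h\|_\infty\le\kappa/8$ and $\|\ln(1+h)\|_\infty\le2^{-n}\varepsilon$. On the closed set $Y=\{z:m_{<N}(g_z)\le\kappa\}$, put $b_z=-A(g_z)^{-1}v(g_z)$, and extend $b$ continuously to $\mathbb B^j$.

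Since $j<K$, every continuous map $y:\mathbb B^j\to\mathbb R^K$ is a uniform limit of nowhere vanishing maps. Hence there are continuous unit vectors $e_z$ that make $\big|y_z-|y_z|e_z\big|$ uniformly as small as we like. Apply this twice:

- to $y_z=(\hat g_z(I))_{\emptyset\ne I\subseteq S}$, with error $2^{-n}\eta/(3\tau)$, to obtain unit vectors $e_z$;
- to $2\tau e_z-b_z$, with error $\tau/2$, to obtain unit vectors $e_z'$.

Put $h_z=2\tau e_z+\tau e_z'$. Then $|h_z|\le3\tau$ and $e_z\cdot h_z>0$, and therefore

$$\langle g_zh_z\rangle=y_z\cdot h_z\ge-2^{-n}\eta.$$

Moreover, $h_z-b_z$ lies within $\tau/2$ of $(|2\tau e_z-b_z|+\tau)e_z'$, so $|h_z-b_z|\ge\tau/2$.

Deform $g_z$ through $g_z(1+sh_z)$, $0\le s\le1$. The sum $\langle g_z(1+sh_z)\rangle$ is affine in $s$, so it drops by at most $2^{-n}\eta$. For $z\in Y$,

$$m_{<N}(g_z(1+h_z))\ge|A(g_z)(h_z-b_z)|_\infty\ge\kappa\tau/2.$$

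For $z\notin Y$, each Fourier coefficient changes by at most $4\|h_z\|_\infty\le\kappa/2$, so $m_{<N}$ stays at least $\kappa/2$. This completes the step, with $\delta_2=\min\{\kappa\tau,\kappa\}/2$.

*The last step.* After fewer than $2^n$ steps, we have $\max_{|M|\le r}|\hat g_z(M)|\ge\delta_*$, for a constant $\delta_*>0$ that depends only on $n$, $r$ and $\varepsilon$. Put $u_z=\sum_{|M|\le r}\hat g_z(M)\chi_M\in\mathcal T$. Taylor's formula gives

$$\langle g_ze^{su_z}\rangle\ge\langle g_z\rangle+s\delta_*^2/2\qquad(0\le s\le s_0),$$

where $s_0>0$ is independent of the family and of $\eta$. We may take $s_0$ so small that $\|s_0u_z\|_\infty\le2^{-n}\varepsilon$. The claim follows with $\delta=s_0\delta_*^2/2$.

*Flexibility.* Given $R$, apply the claim with $\varepsilon=\min\{R/2,\ln2\}$. Choose $\rho\le\min\{R/2,\delta/8\}$ such that $\|e^{q_\theta}-1\|_\infty\le\min\{1/2,\delta/8\}$ for $|\theta|<\rho$.

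Let $\|g\|=1$. For condition 1, take $j=0$ and $x=0$. For condition 2, extend the given map to $x:\mathbb B^j\to\{|\theta|<\rho\}$. In both cases $\langle g\rangle\ge-\delta/8$. So the family $g_z=ge^{q_{x(z)}}$ satisfies $\langle g_z\rangle\ge-\delta/4$ and $1/2\le\|g_z\|\le2$.

Choose $\eta<\delta/2$ smaller than all values of $\langle g_z\rangle$ on the boundary, and add to $x(z)$ the nonconstant Fourier coefficients of $q_{z,s}$. By Parseval's identity, the resulting deformation stays in $\{|\theta|<R\}$. The omitted constant term does not affect signs. Thus the boundary stays in $\Omega_g(R)$, and the whole image ends there. $\square$
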